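# Exact Realization of Boolean Functions by Sigmoidal Networks: Exponential Lower Bounds for Algebraic Weights and for Generic Sigmoids

Claude

*Autonomous unpublished manuscript*

**One hidden unit approximates the comparison of two $k$-bit integers arbitrarily well. We prove that an exact solution (error $E=0$) with one hidden layer needs exponentially many units, however large the weights are. This holds for the logistic sigmoid with algebraic weights. It holds with arbitrary real weights for almost every perturbation of any given sigmoid, in a specified random family, and for an explicit sigmoid within $10^{-14}$ of the logistic. In the same settings we characterize the Boolean functions that have exact solutions of polynomial size. We also prove that with two hidden layers, polynomial size suffices for comparison. The logistic sigmoid with arbitrary real weights is left open.**

## 1 Introduction

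Blum (1989) showed that a network with two hidden logistic units can do more than approximate XOR, OR, and AND. It can attain the target values exactly, with finite weights. For these functions, exactness costs no additional units. We show that for functions of $n$ variables it can cost exponentially many, in the settings described below.

By a *sigmoid* we mean a strictly increasing $C^1$ map $\sigma$ of $\mathbb R$ onto $(0,1)$. The logistic sigmoid is $\sigma_0(u)=1/(1+e^{-u})$. On the input $x\in\{0,1\}^n$, a network with $m$ hidden units forms

$$\ell_j(x)=\sum_{i=1}^n w_{ji}x_i-L_j,\qquad F(x)=\sum_{j=1}^m U_j\,\sigma(\ell_j(x)) \tag{1.1}$$

and has output $z(x)=\sigma(wF(x)-L)$. Throughout, $n\ge2$ and $f:\{0,1\}^n\to\{0,1\}$ is not constant. Given distinct targets $t_0,t_1\in(0,1)$, the error is $E=\sum_x[z(x)-t_{f(x)}]^2/2$. The network is an *exact solution* for $f$ if $E=0$. Since $\sigma$ is invertible, some choice of $w$ and $L$ gives $E=0$ if and only if

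$$F=\alpha+\beta f\quad\text{for some real }\alpha\text{ and }\beta\ne0. \tag{1.2}$$

Thus the particular targets do not matter. We say that a solution has *algebraic* (or *integer*) *weights* if all $w_{ji}$, $L_j$, and $U_j$ are algebraic numbers (or integers). The parameters $w$ and $L$ are always unrestricted. Rational weights, of any magnitude and precision, are algebraic.

For example, Blum's first network for XOR has $\ell_1=4x_1-4x_2-3$, $\ell_2=4x_2-4x_1-3$, and $U_1=U_2=1$. Here $F=2\sigma_0(-3)$ when $x_1=x_2$, and $F=\sigma_0(1)+\sigma_0(-7)$ otherwise. So equation 1.2 holds with integer weights.

Now let $n=2k$, write $x=(x',x'')$, and put $\Delta(x)=\sum_{i=1}^k2^{i-1}(x_i'-x_i'')$. The *comparison function* $C_k$ equals 1 if $\Delta\ge0$ and 0 otherwise. As the integer $\gamma$ tends to infinity, $\sigma(\gamma(2\Delta+1))$ tends to $C_k$. Hence $\inf E=0$ already for $m=1$, with integer weights.

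In Section 2 we prove that an exact logistic solution for $C_k$ with algebraic weights has $m\ge2^{k-1}$. For generic sigmoids we prove $m\ge[(2^k-1)/(2k+2)]^{1/2}$ with no condition on the weights. In Section 3 we show that the first bound is sharp up to a factor $O(k^4)$, and that $O(k^4)$ units suffice with two hidden layers. We also show that in these settings $f$ has an exact solution of polynomial size if and only if it is a linear combination of polynomially many threshold functions with polynomially bounded integer weights.

Earlier lower bounds are of a different kind. Parameter counting limits the exact interpolation of general real targets (see Madden and Thrampoulidis 2023), but it identifies no particular hard function. With polynomial weights and margins, sigmoidal networks are equivalent to small-weight threshold circuits (Maass *et al.* 1994). With unrestricted weights, Li *et al.* (2026) prove an $\Omega(n/\log n)$ bound for one logistic hidden layer that is only required to separate the two classes. Williams (2018) proves superpolynomial bounds for exact sums of threshold or rectified linear units, for functions computable in slightly superpolynomial nondeterministic time. In the last two models $C_k$ needs only one or two units. It is also known that the infimum of a network's error need not be attained (Lim *et al.* 2022). We know of no published superpolynomial gap between the numbers of sigmoid units needed to approximate a Boolean function and to realize it exactly.

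Several of our tools are borrowed. The rank of a truth table is a standard measure in communication complexity (Mehlhorn and Schmidt 1982). Khalife and Basu (2023) applied the Lindemann–Weierstrass theorem to logistic values in their work on graph neural networks. Our use of "almost every" follows the idea of prevalence (Hunt *et al.* 1992), and our explicit sigmoid rests on a theorem of Wilkie (2005). Reduction of weights modulo small primes is familiar from threshold circuits (Goldmann *et al.* 1992).

## 2 Nonexistence of Small Exact Solutions

We consider three cases.

*Case 1.* The sigmoid is $\sigma_0$ and the weights are algebraic.

*Case 2.* The weights are arbitrary real numbers and

$$\sigma=\varphi+\sum_{i\ge1}\epsilon_i\,\varphi^i(1-\varphi). \tag{2.1}$$

Here $\varphi$ is any fixed sigmoid, $\varphi^i$ is its $i$th power, $0<\delta\le1$, and the $\epsilon_i$ are independent and uniform on $[-\delta4^{-i},\delta4^{-i}]$. The derivative of $y^i(1-y)$ has absolute value at most 1 on $[0,1]$. It follows that $\sigma$ is always a sigmoid and that $|\sigma-\varphi|<\delta$. It is analytic if $\varphi$ is. *Statements about case 2 hold for all sequences $(\epsilon_i)$ outside one set of probability zero, which does not depend on $n$, $m$, or $f$.* The weights may be chosen after $\sigma$ is known.

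*Case 3.* The weights are arbitrary real numbers and

$$\sigma(u)=\frac{H(\sigma_0(u))}{H(1)},\qquad H(y)=\sum_{i\ge1}\frac{y^i}{N_i},\qquad N_i=10^{\,2^{i^2}}. \tag{2.2}$$

This is an analytic sigmoid. Since $H(1)>10^{-2}$ and $|H(y)-yH(1)|<10^{-16}$ on $[0,1]$, we have $|\sigma-\sigma_0|<10^{-14}$.

Divide the variables into two groups in any way. Let $\operatorname{rank}f$ be the real rank of the truth table of $f$, with rows indexed by the assignments to one group and columns by the assignments to the other.

**Theorem 1.** *Suppose that $f$ has an exact solution with $m$ hidden units. Then*

$$\operatorname{rank}f\le2m+1\ \text{ in case 1},\qquad \operatorname{rank}f\le(n+2)m^2+1\ \text{ in cases 2 and 3}.$$

*In particular, an exact solution for $C_k$ has $m\ge2^{k-1}$ in case 1, and $m\ge[(2^k-1)/(2k+2)]^{1/2}$ in cases 2 and 3.*

**Proof.** We read equation 1.2 as a system of $2^n$ linear conditions on the function $\sigma$. We shall show that few of these conditions are independent. This lets us replace $\sigma$ by a short sum of exponentials.

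Let $[a]$ denote the unit mass at $a\in\mathbb R$. For a finite combination $\nu=\sum_a c_a[a]$ and a function $g$, write $\nu(g)=\sum_a c_ag(a)$. Fix an input $\xi_0$ with $f(\xi_0)=0$ and put

$$\mu_x=\sum_{j=1}^mU_j[\ell_j(x)],\qquad \nu_x=\mu_x-\mu_{\xi_0}.$$

Let $V$ be the real span of all the $\nu_x$, and let $r=\dim V$. Dividing the $U_j$ by $\beta$ leaves $V$ unchanged and turns equation 1.2 into

$$\nu_x(\sigma)=f(x)\quad\text{for all }x. \tag{2.3}$$

Let $A$ be the set of points at which some $\nu_x$ has nonzero mass, after cancellation. Since $r$ of the $\nu_x$ span $V$,

$$|A|\le m(r+1). \tag{2.4}$$

For distinct $a$, the functions $s\mapsto e^{sa}$ are linearly independent. So no nonzero $\nu\in V$ annihilates all the functions $u\mapsto e^{su}$, and these functions span the dual space of $V$. Hence there are real $s_1,\dots,s_r$ and $\gamma_1,\dots,\gamma_r$ such that $\sigma$ and $\sum_i\gamma_ie^{s_iu}$ define the same functional on $V$. By equation 2.3,

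$$f(x)=\sum_{i=1}^r\sum_{j=1}^m\gamma_iU_j\,e^{s_i\ell_j(x)}+\text{const}.$$

Each exponential is a product of functions of the individual variables, so its matrix has rank 1. Therefore

$$\operatorname{rank}f\le mr+1. \tag{2.5}$$

It remains to bound $r$. Let $P=m(n+2)$ be the number of parameters in equation 1.1.

*Case 1. We show that there is an exact solution with $2m$ units and $r=1$.*

We use the Lindemann–Weierstrass theorem in the following form (Baker 1975, Theorem 1.4): the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

We first deduce that the numbers $\sigma_0(a)-\sigma_0(-a)=\tanh(a/2)$, for positive algebraic $a$, are linearly independent over the real algebraic numbers. Suppose that $\sum_{i=1}^q b_i\tanh(a_i/2)=0$, where $0<a_1<\dots<a_q$, all $a_i$ and $b_i$ are algebraic, and $b_1\ne0$. After expanding and collecting terms,

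$$\prod_{i}(e^{a_is}+1)\cdot\sum_ib_i\tanh(a_is/2)=\sum_\gamma d_\gamma e^{\gamma s},$$

a finite sum with distinct algebraic $\gamma$ and algebraic $d_\gamma$. It vanishes at $s=1$, so every $d_\gamma$ is 0. Thus $\sum_ib_i\tanh(a_is/2)=0$ for all real $s$. As $s\to\infty$,

$$\tanh(as/2)=1-2e^{-as}+O(e^{-2as}).$$

Taking the limit gives $\sum_ib_i=0$. Multiplying by $e^{a_1s}$ and taking the limit again gives $b_1=0$, a contradiction.

Now take the given solution, with its original algebraic $U_j$. We have

$$\sigma_0(u)=\tfrac12+\tfrac12\sigma_0(u)-\tfrac12\sigma_0(-u).$$

Replace unit $j$ by two units, with inputs $\pm\ell_j$ and output weights $\pm U_j/2$. This changes $F$ only by a constant. In the new network every difference $\mu_x-\mu_y$ has the form $\sum_ib_i([a_i]-[-a_i])$, with algebraic $b_i$ and distinct positive algebraic $a_i$. If $f(x)=f(y)$, this difference annihilates $\sigma_0$, so it is zero by the independence just proved. Thus $\mu_x$ depends only on $f(x)$, and $r=1$. Inequality 2.5, applied to the new network, gives $\operatorname{rank}f\le2m+1$.

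*Case 2. We show that, with probability 1, every exact solution has $r\le P$.*

Let $g_i=\varphi^i(1-\varphi)$, and let $\theta\in\mathbb R^P$ list the parameters of $F$. Suppose that equation 2.3 holds and $r>P$. Choose inputs $\xi_1,\dots,\xi_{P+1}$ for which the $\nu_{\xi_h}$ are linearly independent. The map $\varphi$ is injective with values in $(0,1)$. So, by the Vandermonde determinant, no nonzero finite combination of point masses annihilates every $g_i$. Hence there is a set $I$ of $P+1$ indices for which the matrix

$$M(\theta)=\big(\nu_{\xi_h}(g_i)\big)_{1\le h\le P+1,\ i\in I}$$

is invertible.

There are only countably many choices of $n$, $m$, $f$, $\xi_0,\dots,\xi_{P+1}$, and $I$. Fix one. Let $B$ be the set of sequences $(\epsilon_i)$ for which some $\theta$ satisfies equation 2.3 with $\det M(\theta)\ne0$. It suffices to show that $B$ has probability zero. Adding the restrictions $\|\theta\|\le t$ and $|\det M(\theta)|\ge1/t$, for $t=1,2,\dots$, expresses $B$ as a countable union of compact sets. So $B$ is measurable.

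Fix the $\epsilon_i$ with $i\notin I$, and let $\psi=\varphi+\sum_{i\notin I}\epsilon_ig_i$. By equation 2.3, a sequence in $B$ satisfies

$$(\epsilon_i)_{i\in I}=M(\theta)^{-1}\big(f(\xi_h)-\nu_{\xi_h}(\psi)\big)_{1\le h\le P+1} \tag{2.6}$$

for some $\theta$. For every $C^1$ function $g$, the quantity

$$\nu_x(g)=\sum_jU_j\big(g(\ell_j(x))-g(\ell_j(\xi_0))\big)$$

is $C^1$ in $\theta$. So the right side of equation 2.6 is a $C^1$ map from an open subset of $\mathbb R^P$ into $\mathbb R^{P+1}$. Its image has Lebesgue measure zero. By Fubini's theorem, $B$ has probability zero.

*Case 3. We show again that every exact solution has $r\le P$.*

Wilkie (2005; see also Koiran 2003) proved the following. Let $H(y)=\sum_{i\ge1}y^i/N_i$, where the $N_i$ are nonzero integers such that, for each $l\ge1$, $|N_{i+1}|>|N_i|^{i^l}$ for all large $i$. If $y_1,\dots,y_q$ are distinct nonzero complex numbers, then the field

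$$\mathbb Q\big(y_1,\dots,y_q,H(y_1),\dots,H(y_q)\big)$$

has transcendence degree at least $q$. The growth condition holds in equation 2.2, because $\log N_{i+1}/\log N_i=2^{2i+1}$.

Rescale the $U_j$ so that $\nu_x(H\circ\sigma_0)=f(x)$ for all $x$. Let $K$ be the field generated over $\mathbb Q$ by the $P$ numbers $e^{w_{ji}}$, $e^{L_j}$, and $U_j$. For $a\in A$, the numbers $y_a=\sigma_0(a)$ are distinct nonzero elements of $K$. The masses of the $\nu_x$ also lie in $K$. Thus the $|A|$ numbers $H(y_a)$ satisfy $r$ independent linear equations over $K$. Adjoining them to $K$ gives a field of transcendence degree at most $P+|A|-r$ over $\mathbb Q$. By Wilkie's theorem this degree is at least $|A|$. Hence $r\le P$.

In cases 2 and 3, inequality 2.5 now gives $\operatorname{rank}f\le(n+2)m^2+1$. Finally, with rows $x'$ and columns $x''$ in numerical order, the matrix of $C_k$ is triangular with unit diagonal. Its rank is $2^k$. The bounds on $m$ follow, using in case 1 that $m$ is an integer. ∎

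Thus an exact comparison of 64-bit integers needs at least $2^{63}$ hidden units in case 1, and more than $3\times10^8$ in cases 2 and 3. In the latter two cases, at every positive width below the bound, $E$ has infimum 0 but no absolute minimum. Any procedure that drives $E$ to 0 must then produce unbounded parameters.

**Example 1.** Let $\sigma=\sigma_0$, $\ell_1=x_1+x_2$, $\ell_2=3-x_1-x_2$, and $U_1=U_2=1$. Then $\mu_{(0,0)}=[0]+[3]$, and $\mu_x=[1]+[2]$ at the other three inputs. The two values of $F$ are approximately 1.4526 and 1.6119. So OR has an exact solution with integer weights.

Blum's exact solution for OR has the symmetric form

$$\ell_1=w_1x_1+w_2x_2-L_1,\qquad \ell_2=w_2x_1+w_1x_2-L_1,\qquad U_1=U_2.$$

No solution of this form has algebraic weights. To see this, put $a=w_1-L_1$, $b=w_2-L_1$, $c=w_1+w_2-L_1$, and $\langle u\rangle=[u]-[-u]$. The proof of case 1 gives $\langle a\rangle+\langle b\rangle=2\langle c\rangle$. If $c\ne0$, this forces $a=b=c$, so $w_1=w_2=0$. If $c=0$, it forces $a=-b$, so $L_1=0$. Either way $F(0,0)=F(1,1)$, which is impossible for OR.

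**Example 2.** The exceptional set in case 2 can be nonempty. Let $\varphi(u)=e^u/2$ for $u\le0$, and $\varphi(u)=1-e^{-u}/2$ for $u\ge0$. This is a sigmoid. The combination

$$(e+e^{-1})\varphi(u)-\varphi(u+1)-\varphi(u-1)$$

equals 0 for $u\le-1$ and equals $e+e^{-1}-2$ for $u\ge1$. Taking $u=2\Delta+1$ gives an exact solution for $C_k$ with three hidden units. By Theorem 1, almost every perturbation of the form 2.1, however small $\delta$ is, makes the required number exponential in $k$.

## 3 Exact Solutions with Integer Weights

We next derive an interpolation formula that is valid for every sigmoid $\sigma$. Let $W\ge1$ be an integer, and let $h$ be an integer-valued function on $\{0,\dots,W\}$. With indeterminates $Y$ and $T$, put $D_t(T)=\prod_{i=1}^t(1-T^i)$ and

$$G(Y,T)=D_W(T)\sum_{t=0}^Wh(t)\prod_{\substack{0\le t'\le W\\ t'\ne t}}\frac{Y-T^{t'}}{T^t-T^{t'}}.$$

By Lagrange's formula,

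$$G(T^\lambda,T)=h(\lambda)D_W(T),\qquad\lambda=0,\dots,W. \tag{3.1}$$

The denominator of the $t$th term is $\pm T^dD_tD_{W-t}$ for some $0\le d\le W^2$. The quotient $D_W/(D_tD_{W-t})$ is a Gaussian binomial coefficient, which is an integer polynomial of degree $t(W-t)$. Hence $G=\sum u_{ij}Y^iT^j$ with integers $u_{ij}$, where $0\le i\le W$ and $-W^2\le j\le2W^2$.

For an integer $b$, apply to equation 3.1 the linear map that sends each power $T^j$ to $\sigma(j+b)$. We get

$$\sum_{i,j}u_{ij}\,\sigma(i\lambda+j+b)=\kappa\,h(\lambda),\qquad\lambda=0,\dots,W, \tag{3.2}$$

where $\kappa$ is the image of $D_W$. The sum has $O(W^3)$ terms.

We can choose $b$ so that $\kappa\ne0$. Let $T$ act as the shift on sequences indexed by $\mathbb Z$, so that $\kappa=(D_W(T)\sigma)(b)$. The sequence $(1-T)\sigma$ is nonzero and tends to 0 at $\pm\infty$. Each operator $1-T^i$ preserves these two properties, because a periodic sequence that tends to 0 is zero. So $D_W(T)\sigma$ is not identically zero. Changing the signs of all $u_{ij}$ if necessary, we may take $\kappa>0$. Neither $b$ nor $\kappa$ depends on $h$.

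Let $s(f)$ be the least integer $s$ such that $f$ is a real linear combination of at most $s$ threshold functions

$$\mathbf 1\{a_0+a_1x_1+\dots+a_nx_n\ge0\},\qquad a_i\in\mathbb Z,\quad\sum_{i=0}^n|a_i|\le s.$$

All constants implied by $O(\cdot)$ below are absolute.

**Theorem 2.** *For every sigmoid, $f$ has an exact solution with integer weights and $O(s(f)^4)$ hidden units. Conversely, in cases 1, 2, and 3, if $f$ has an exact solution with $m$ hidden units, then*

$$s(f)=O\big(m^6n^4\log^2(mn)\big).$$

*Hence, in each of the three cases, a sequence of Boolean functions has exact solutions of polynomial size if and only if $s(f)$ is polynomially bounded.*

**Proof.** Let $s=s(f)$, and write $f$ as a combination of at most $s$ threshold functions as above. The coefficients solve a linear system with rational data, so we may take them rational. Then $Nf$ is an integer combination for some positive integer $N$. Each threshold function is an integer-valued function of

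$$\lambda=s+a_0+\sum_ia_ix_i\in\{0,\dots,2s\}.$$

Apply equation 3.2 to each of them, with $W=2s$. This gives $F=\kappa Nf$ with $O(s^4)$ units and integer weights.

For the converse we use the notation of Section 2. In case 1 we first pass to the network with twice as many units, which affects only the implied constant. In every case we may then assume equation 2.3 and $r\le m(n+2)$. By inequality 2.4, $q=|A|=O(m^2n)$. We shall replace the hidden weights by residues modulo a small prime. The replacement will preserve all equalities among the values $\ell_j(x)$ and keep the points of $A$ distinct.

Let $Q=m(n+1)$, and let $\omega\in\mathbb R^Q$ list the $w_{ji}$ and $L_j$. Write $\ell_j(x)=e_{j,x}\cdot\omega$, where $e_{j,x}$ has $(x,-1)$ in block $j$ and zeros elsewhere. Define

$$S=\{v\in\mathbb R^Q:\ e_{j,x}\cdot v=e_{j',y}\cdot v\ \text{ whenever }\ \ell_j(x)=\ell_{j'}(y)\}.$$

This subspace contains $\omega$, and its defining equations have coefficients in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, it has a basis of integer vectors $v_1,\dots,v_d$ with entries of absolute value at most $Q^{Q/2}$.

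For each $a\in A$ choose $j$ and $x$ with $\ell_j(x)=a$, and put $e_a=e_{j,x}$. If $a\ne a'$, then $(e_a-e_{a'})\cdot\omega\ne0$. So for some $i$ the integer $(e_a-e_{a'})\cdot v_i$ is nonzero. Select one such integer for each pair. Its absolute value is at most $Q^{1+Q/2}\le Q^Q$, so it has at most $Q\log_2Q$ prime factors.

Let $p$ be the least prime greater than $q^2$ that divides none of the selected integers. At most $q^2(1+Q\log_2Q)$ primes are excluded. Since the $t$th prime is $O(t\log t)$,

$$p=O\big(m^5n^3\log^2(mn)\big). \tag{3.3}$$

Let $v=\sum_i\rho_iv_i$, with the $\rho_i$ independent and uniform in $\{0,\dots,p-1\}$. For each pair $a\ne a'$, the congruence $e_a\cdot v\equiv e_{a'}\cdot v\pmod p$ has probability $1/p$. There are fewer than $p$ pairs, so we can fix a $v$ for which none of these congruences holds. Since $v\in S$, the rule

$$\pi(\ell_j(x))=e_{j,x}\cdot v\bmod p$$

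defines a map on the set of all values $\ell_j(x)$. By the choice of $v$, this map is injective on $A$.

We can therefore choose a $p$-periodic function $g$ on $\mathbb Z$ with $g(\pi(a))=\sigma(a)$ for all $a\in A$. Every $\nu_x$ is supported on $A$, so

$$f(x)=\nu_x(\sigma)=\nu_x(g\circ\pi)=\sum_{j=1}^mU_j\,g(\lambda_j(x))+\text{const}. \tag{3.4}$$

Here $\lambda_j$ is the affine function $x\mapsto e_{j,x}\cdot v$, with its coefficients reduced modulo $p$ to $\{0,\dots,p-1\}$. Since $0\le\lambda_j<(n+1)p$,

$$g(\lambda_j)=g(0)+\sum_{t=1}^{(n+1)p}\big(g(t)-g(t-1)\big)\,\mathbf 1\{\lambda_j-t\ge0\}.$$

The constant 1 is also a threshold function. Thus equation 3.4 expresses $f$ as a combination of at most $m(n+1)p+1$ threshold functions, each with $\sum_i|a_i|\le2(n+1)p$. The bound on $s(f)$ follows from equation 3.3. ∎

**Theorem 3.** *For every sigmoid, $C_k$ has an exact solution with integer weights and $O(k^42^k)$ units in one hidden layer. It also has an exact solution with integer weights and $O(k^4)$ units in two hidden layers.*

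**Proof.** For $1\le i\le k$ let

$$\lambda_i=x_i'+(1-x_i'')+\sum_{j>i}\mathrm{XOR}(x_j',x_j'')\in\{0,\dots,k+1\}.$$

Then $\lambda_i=0$ exactly when $i$ is the most significant position where the two integers differ and $x_i'<x_i''$. Hence

$$1-C_k=\sum_{i=1}^k\mathbf 1\{\lambda_i=0\}. \tag{3.5}$$

For one hidden layer, split each term according to the value of $x'$. This writes $1-C_k$ as a sum of at most $k2^k$ conjunctions of literals. A conjunction is a function of its number of false literals, which is an integer affine function of $x$ with values in $\{0,\dots,2k\}$. Equation 3.2 with $W=2k$ gives $F=\kappa(1-C_k)$, using $O(k^3)$ units for each conjunction.

For two hidden layers, first use equation 3.2 with $W=2$. With $O(k)$ units and one common $\kappa>0$, we obtain

$$\kappa,\qquad\kappa x_j',\qquad\kappa x_j'',\qquad\kappa\,\mathrm{XOR}(x_j',x_j'')\qquad(1\le j\le k)$$

as integer combinations of first-layer outputs. For any integers $c$ and $d$, the quantity $\kappa(c\lambda_i+d)$ is then such a combination too. It can therefore be the input of a second-layer unit.

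Now apply equation 3.2 to the sigmoid $u\mapsto\sigma(\kappa u)$, with $W=k+1$ and $h(\lambda)=\mathbf 1\{\lambda=0\}$. For each $i$, an integer combination of $O(k^3)$ second-layer units equals $\kappa'\mathbf 1\{\lambda_i=0\}$, where $\kappa'>0$ does not depend on $i$. By equation 3.5 their sum is $\kappa'(1-C_k)$, which has the form 1.2. ∎

Theorems 1 and 3 determine the least width for $C_k$ in case 1 to within a factor $O(k^4)$. In all three cases they give an exponential separation between one and two hidden layers. Two questions remain. In cases 2 and 3, the least width lies between $2^{k/2}$ and $2^k$ up to polynomial factors, and we do not know the correct exponent. For the logistic sigmoid itself, we have not proved an exponential bound when the weights may be transcendental. Example 2 shows that such a bound does not follow merely from its validity for nearby sigmoids.
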